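# Exceedance probability of extreme conditional quantile estimators: positive definite weights and sphere packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often, in the worst case, a new response exceeds a weighted local estimator of its extreme conditional quantile when tail probabilities may vary inside the smoothing window. The covariate has a continuous positive density on a bounded domain of $\mathbb R^p$. The weights are asymptotically given by an even, unimodal, compactly supported kernel, as are the usual kernel and nearest neighbor weights. The level $\alpha_n$ tends to 0, while the nominal number of exceedances per window tends to infinity. If the distribution of the excesses is asymptotically continuous in the covariate, the exceedance probability is asymptotically at most $D\alpha_n$, where $D$ is the value of a packing problem. This bound is reached along a subsequence by Pareto and Gaussian models with a Baire-typical continuous parameter. The constant $D$ equals 1 if and only if the kernel is positive definite. For moving windows and uniform nearest neighbors, it equals $2^p$ times the optimal packing density of the unit ball. We also find the worst-case factor over all conditional distributions. It is 2 for positive definite kernels, which is the smallest possible value, and it is unchanged for uniform weights.

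**Keywords:** Extreme quantile, local weights, calibration, positive definite kernel, sphere packing.

## 1 Introduction

Let $Y$ be a real response and $X$ a covariate with values in $\mathbb R^p$. Write $S(y|x):=\mathbb P(Y>y\,|\,X=x)$ and $Q(\alpha|x):=\inf\{y;\ S(y|x)\le\alpha\}$. From independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$, the quantile $Q(\alpha_n|x)$ is commonly estimated by

$$\widehat Q_n(x):=\inf\{y;\ \widehat S_n(y|x)\le\alpha_n\},\qquad \widehat S_n(y|x):=\sum_{i=1}^n W_{n,i}(x)\,\mathbb I\{Y_i>y\}.\tag{1}$$

The weights are non-negative measurable functions of $x,X_1,\dots,X_n$, and they sum to one. When (1) serves as a safety level, what matters is the frequency with which it is exceeded. For a new pair $(X,Y)$, we therefore consider the *exceedance ratios*

$$R_n:=\frac1{\alpha_n}\,\mathbb P\big(Y>\widehat Q_n(X)\,\big|\,\text{sample}\big),\qquad \rho_n:=\mathbb E(R_n).$$

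For a fixed level, the situation is simple. By the theorem of Stone (1977), $\rho_n\to1$ for all universally consistent weights and all continuous conditional distributions, with no regularity in $x$. See Dombry et al. (2023) for a recent version of this theorem.

For a level $\alpha_n\to0$, estimator (1) was studied by Gardes et al. (2010) for moving windows, by Daouia et al. (2013) for kernel weights, and by Gardes, Guillou and Roman (2020) for general weights. The last paper isolates two assumptions. One is a first order condition on the shape of the conditional tail. The other is an *oscillation condition*, which asks that $S(y|x')/S(y|x)$ tend quickly to 1 over the smoothing window, at the height of the extreme quantile. The second assumption does not follow from continuity of the model. For Pareto distributions with index $\gamma(x)$, it requires at least that $|\gamma(x')-\gamma(x)|\log(1/\alpha_n)\to0$. Under these assumptions, the shape of the weights affects only the asymptotic variance.

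In this paper we remove the oscillation condition. The shape of the weights then decides whether the nominal level is respected. Assume that $X$ has a continuous positive density on a bounded domain, that the weights behave like a kernel $K$ (see Definition 1) with bandwidth $h_n\to0$, and that $nh_n^p\alpha_n\to\infty$. We attach two constants $D(K)\le C(K)$ to the kernel and prove the following.

- If the distribution of the excesses over a high threshold is asymptotically continuous in $x$, then $\limsup\rho_n\le D(K)$. Equality holds in the Pareto, Burr, Beta and Gaussian models, for a Baire-typical continuous parameter function.
- $D(K)=1$ if and only if the Fourier transform of $K$ is non-negative. This is therefore a necessary and sufficient condition for the nominal level to be respected asymptotically over this class of distributions.
- The supremum of $\rho_n$ over all conditional distributions converges to $C(K)$. One always has $C(K)\ge2$, with equality for positive definite kernels.
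- For moving windows and uniform nearest neighbors, $D(K)=C(K)=2^p\Delta$, where $\Delta$ is the optimal packing density of the unit ball.

The closest statistical results come from conformal prediction. Guan (2023) showed by examples that locally weighted quantiles can undercover, and corrected their level. Hore and Barber (2025) restored validity by randomizing the center of the window. Conrad et al. (2026) give conditional guarantees for localized conformal methods under regularity assumptions. A factor 2 is familiar from the jackknife+ (Barber et al., 2021) and from the averaging of p-values (Vovk and Wang, 2020), and our factor 2 rests on the same counting of pairs as the jackknife+. We are not aware of earlier work giving the worst-case constants for the unmodified estimator (1), or characterizing the weights for which it is valid. The deterministic ideas that we borrow, in particular from Motzkin and Straus (1965) and Leinster and Meckes (2016), are credited where they appear.

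Section 2 explains the mechanism informally. The two constants are defined and computed in Section 3. Section 4 contains the main results. Section 5 deals with data-driven bandwidths, local calibration and arbitrary designs. The proofs are gathered in Section 6.

## 2 Description of the approach

This section is heuristic and is not used in the proofs. Take $X$ uniform on a cube of volume one, and ignore boundary effects and sampling noise. Put $K_h:=h^{-p}K(\cdot/h)$. Estimator (1) becomes the solution $q(x)$ of $\int K_h(x-z)S(q(x)|z)\,dz=\alpha$, and the exceedance ratio is $\rho=\int r$, where $r(x):=S(q(x)|x)/\alpha$.

**Why a packing appears** – Suppose that the tails are proportional, $S(y|x)=w(x)S_0(y)$, as in the model of Einmahl et al. (2016). Then $r=w/(K_h*w)$. Let $K$ be uniform on a ball, and let $w$ be concentrated near points whose mutual distances exceed $h$. The window centered at one of these points sees none of the others. Each point therefore receives all the exceedances allotted to a ball of radius $h$, although it only needs a ball of radius $h/2$ to itself. The best arrangement gives $\rho=2^p\Delta$.

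At a fixed level, a continuous model cannot produce such peaks as $h\to0$. At an extreme level, an arbitrarily small bump in the tail index produces one.

**Why positive definiteness appears** – The equation defining $q$ can be written

$$\int K_h(x-z)\,r(z)\,t(x,z)\,dz=1,\qquad t(x,z):=\frac{S(q(x)|z)}{S(q(z)|z)}.$$

If the excesses at $x$ and at $z$ have the same distribution, then $t(x,z)t(z,x)=1$, and hence $t(x,z)+t(z,x)\ge2$. Multiplying by $r(x)$, integrating and symmetrizing gives

$$\iint K_h(x-z)\,r(x)\,r(z)\,dx\,dz\le\rho .$$

For a positive definite kernel the left-hand side is at least $\rho^2$, so $\rho\le1$. With no tail condition, one of $t(x,z)$ and $t(z,x)$ is still at least 1, and the bound is doubled.

On a finite set, the sum of $w/(K*w)$ is the diversity of order zero of Leinster and Cobbold (2012). Its maximum was determined by Leinster and Meckes (2016), who showed that for a graph it is the independence number. Their theorem is the finite, noiseless and exactly proportional counterpart of Theorems 1 and 2 below.

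## 3 Two packing constants

We write $|\cdot|$ for the supremum norm and $\mathrm{vol}$ for Lebesgue measure. For $s>0$, let $K^{[s]}(u):=sK(u/s)$, so that $(K^{[s]})^{[t]}=K^{[st]}$.

**Definition 1** *A kernel is an even, bounded, compactly supported probability density $K$ on $\mathbb R^p$ which is non-increasing along every ray from the origin and has the following property. For each $s\in(0,1)$ there is $\delta>0$ such that*

$$K^{[s]}(u)\le K(u+v)\le K^{[1/s]}(u)\qquad\text{for all }u\in\mathbb R^p,\ |v|\le\delta.\tag{2}$$

*It is positive definite if $\widehat K(\xi):=\int\cos(\xi\cdot u)K(u)\,du\ge0$ for all $\xi\in\mathbb R^p$.*

The second inequality in (2) follows from the first, applied to $s(u+v)$ and $-sv$. The first holds for every non-increasing function of a norm that is continuous at the origin, since either $\|u+v\|\le\|u\|/s$ or $\|u+v\|\le\|v\|/(1-s)$. It is preserved by tensor products and finite mixtures. The uniform, triangular, Epanechnikov and biweight kernels are thus included, in radial or product form.

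**Definition 2** *A configuration is a finite list of points $u_i\in\mathbb R^p$ with masses $m_i>0$. It is admissible if*

$$\sum_{j}m_jK(u_i-u_j)\le1\quad\text{for all }i,$$

*and sequentially admissible if*

$$\sum_{j\le i}m_jK(u_i-u_j)\le1\quad\text{for all }i.$$

*Let $D_L(K)$ and $C_L(K)$ be the suprema of the total mass over the admissible and the sequentially admissible configurations in $[0,L]^p$, respectively. Set*

$$D(K):=\lim_{L\to\infty}L^{-p}D_L(K),\qquad C(K):=\lim_{L\to\infty}L^{-p}C_L(K).$$

We use the same definitions for positive multiples of kernels.

**Proposition 1** *Let $K$ be a kernel.*

1. *Both limits exist, are finite, and are non-increasing in $K$. For $a,b>0$, one has $D(aK(\cdot/b))=a^{-1}b^{-p}D(K)$, and likewise for $C$.*
2. *$D(K)\ge1$ and $\max\{2,D(K)\}\le C(K)\le2D(K)$.*
3. *$D(K)=1$ if and only if $K$ is positive definite. In that case $K$ is continuous and $C(K)=2$.*

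In particular, a change of bandwidth does not affect the two constants. Let $\mathbb B$ be the closed unit ball of a norm $\|\cdot\|$. Let $\Delta(\mathbb B)$ be the largest proportion of space that can be covered by non-overlapping translates of $\mathbb B$.

**Proposition 2**

1. *If $K$ is uniform on $\mathbb B$, then $D(K)=C(K)=2^p\Delta(\mathbb B)$.*
2. *If $K(u)=\prod_{j=1}^p k(u_j)$, where $k$ is an even density that is concave on $[-1,1]$ and zero outside, then $D(K)=k(0)^{-p}$.*

Table 1 gives some values. The Euclidean ones use the classical planar packing density and the theorems of Hales (2005), Viazovska (2017) and Cohn et al. (2017). By Klartag (2025), the Euclidean constant is at least a positive multiple of $p^2$.

Table 1: The two constants for usual kernels.

| Kernel | $D(K)$ | $C(K)$ |
|---|---|---|
| Product triangular | $1$ | $2$ |
| Product Epanechnikov | $(4/3)^p$ | between $\max\{2,(4/3)^p\}$ and $2(4/3)^p$ |
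| Uniform on a cube | $2^p$ | $2^p$ |
| Uniform on the Euclidean ball, $p=2$ | $2\pi/\sqrt3\approx3.63$ | same |
| Uniform on the Euclidean ball, $p=3$ | $4\sqrt2\,\pi/3\approx5.92$ | same |
| Uniform on the Euclidean ball, $p=8$ | $2\pi^4/3\approx64.9$ | same |
| Uniform on the Euclidean ball, $p=24$ | $2^{24}\pi^{12}/12!\approx32373$ | same |

## 4 Exceedance probability of weighted local estimators

### 4.1 A class of weights and a tail condition

We make the following assumption on the design.

**(X)** There is a bounded open set $\Omega$, with Lebesgue-null boundary, such that $X$ has a density $f$ which is continuous and positive on $\overline\Omega$ and zero elsewhere.

The next condition says that the weights have an equivalent kernel, which may depend on the position.

**(W)** There exist $c>0$, kernels $K_x$ for $x\in\Omega$, and $h_n\to0$ with $nh_n^p\to\infty$, such that the following holds with $u_{n,i}(x):=(X_i-x)/h_n$ and $w_{n,i}(x):=nh_n^pf(x)W_{n,i}(x)$.

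1. $K_x(u)\ge c$ for $|u|\le c$. For all $x\in\Omega$ and $s\in(0,1)$, one has $K_x^{[s]}\le K_z\le K_x^{[1/s]}$ when $z$ is close enough to $x$.
2. For each $s\in(0,1)$, with probability $1-O(1/(nh_n^p))$ uniformly for $x$ in compact subsets of $\Omega$,
$$K_x^{[s]}(u_{n,i}(x))\le w_{n,i}(x)\le K_x^{[1/s]}(u_{n,i}(x))\quad\text{for all }i.$$
3. With probability $1-O(1/(nh_n^p))$ uniformly for $x\in\Omega$, one has $w_{n,i}(x)\ge c$ for all $i$ such that $|u_{n,i}(x)|\le c$.

**Proposition 3** *Under **(X)**, condition **(W)** holds for the following weights.*

1. *Nadaraya–Watson weights $W_{n,i}(x)\propto K((X_i-x)/h_n)$, where $K$ is a kernel, $h_n\to0$ and $nh_n^p\to\infty$. Here $K_x=K$. The weights are arbitrary when the window is empty.*
2. *Nearest neighbor weights $W_{n,i}(x)\propto g((r_i-1)/k_n)\,\mathbb I\{r_i\le k_n\}$. Here $r_i$ is the rank of $\|X_i-x\|$, $g$ is a continuous non-increasing density on $[0,1]$, $k_n\to\infty$ and $k_n/n\to0$. One can take $nh_n^p=k_n$ and $K_x(u)=f(x)\,g\big(f(x)\mathrm{vol}(\mathbb B)\|u\|^p\big)$, with $g=0$ on $(1,\infty)$.*
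3. *Fixed convex combinations of these two types, when $k_n/(nh_n^p)$ has a limit in $(0,\infty)$.*

Our tail condition concerns only the distribution of the excesses. It does not require $S(y|x')/S(y|x)$ to be close to 1, or even bounded.

**(T)** The conditional distributions have a common right endpoint $y^*\le\infty$, one has $\inf_{x\in\Omega}S(y|x)>0$ for all $y<y^*$, and

$$\lim_{y\uparrow y^*,\ r\downarrow0}\ \sup_{|x-x'|\le r}\ \sup_{y'\ge y}\left|\frac{S(y'|x)}{S(y|x)}-\frac{S(y'|x')}{S(y|x')}\right|=0 .$$

This limit holds under a uniform version of the classical first order condition, namely when $S(y+td(y)|x)/S(y|x)\to G_x(t)$ uniformly in $x$ and $t\ge0$, with $d>0$ and $x\mapsto G_x$ uniformly continuous for the supremum norm. It also holds when the ratio of the hazard rates at $x$ and $x'$ tends uniformly to 1 as $y\uparrow y^*$ and $|x-x'|\to0$. Indeed, $|e^{-H}-e^{-H'}|\le\varepsilon$ whenever $|H'/H-1|\le\varepsilon\le1/2$.

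To show that our bound is attained, we use ordinary parametric families.

**(F)** The continuous survival functions $S_\theta$, indexed by an open interval $I$, have a common right endpoint $y^*$, and their laws are continuous in $\theta$ for the total variation distance. There is $y_0<y^*$ such that, for all $\theta<\theta'$, one has $S_\theta\le S_{\theta'}$ on $[y_0,y^*)$ and $S_\theta(y)/S_{\theta'}(y)\to0$ as $y\uparrow y^*$.

**Examples** – Condition **(F)** is satisfied by the Pareto and Burr distributions with tail index $\theta$, by the $\mathcal N(\theta,1)$ distributions, and by the Beta distributions with second parameter $1/\theta$. It is also satisfied by the super heavy-tailed distributions $S_\theta(y)=\exp\{-(\log y)^b/\theta\}$, $0<b<1$. In each case, the model $S(\cdot|x)=S_{\theta(x)}$ with $\theta$ continuous on $\overline\Omega$ satisfies **(T)**, by the hazard rate criterion.

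### 4.2 Main results

For a Borel set $A\subset\Omega$, let $R_n(A):=\alpha_n^{-1}\mathbb P(X\in A,\ Y>\widehat Q_n(X)\,|\,\text{sample})$ and $\rho_n(A):=\mathbb E R_n(A)$. Put

$$\overline D(A):=\int_AD(K_x)f(x)\,dx,\qquad \overline C(A):=\int_AC(K_x)f(x)\,dx,$$

and write $\overline D$ and $\overline C$ when $A=\Omega$. Both integrands are bounded and continuous, by **(W)** and Proposition 1. For the first two types of weights in Proposition 3, $D(K_x)$ and $C(K_x)$ do not depend on $x$. The level is assumed to satisfy

$$\alpha_n\to0\qquad\text{and}\qquad \nu_n:=nh_n^p\alpha_n\to\infty.\tag{3}$$

**Theorem 1** *Assume **(X)**, **(W)**, **(T)** and (3). For every Borel set $A\subset\Omega$ with Lebesgue-null boundary,*

$$\mathbb E\big[(R_n(A)-\overline D(A))_+\big]\to0.$$

*In particular, $\limsup\rho_n\le\overline D$.*

In the next result, the space $\mathcal C(\overline\Omega,I)$ of continuous functions carries the supremum norm. A property is *typical* if it holds on a countable intersection of dense open sets. Such an intersection is dense, by Baire's theorem.

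**Theorem 2** *Assume **(X)**, **(W)**, **(F)** and (3). For a typical $\theta\in\mathcal C(\overline\Omega,I)$, the model $S(\cdot|x)=S_{\theta(x)}$ satisfies*

$$\liminf_{n\to\infty}\rho_n=0\qquad\text{and}\qquad\limsup_{n\to\infty}\rho_n\ge\overline D .$$

*For the examples above, $\limsup\rho_n=\overline D$.*

The distribution in Theorem 2 does not depend on $n$. Hence the convergence $\rho_n\to1$ given by Stone's theorem fails at extreme levels for all weights satisfying **(W)**, however slowly $\alpha_n$ decreases. What can survive is the one-sided guarantee, and the two theorems say exactly when it does.

**Corollary 1** *Assume **(X)**, **(W)** and (3). The following statements are equivalent.*

1. *$\limsup\rho_n\le1$ for every conditional distribution satisfying **(T)**.*
2. *$\limsup\rho_n\le1$ for every Pareto model whose tail index is continuous and positive on $\overline\Omega$.*
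3. *$K_x$ is positive definite for every $x\in\Omega$.*

We now drop the tail condition as well.

**Theorem 3** *Assume **(X)**, **(W)** and (3). Then*

$$\lim_{n\to\infty}\ \sup_S\ \rho_n=\overline C,$$

*where the supremum is over all conditional distributions of $Y$ given $X$.*

The lower bound uses only uniform conditional distributions. A first order condition imposed separately at each $x$ would therefore not reduce this constant.

**Uniform weights** – Here the two constants coincide, so a Gaussian regression with continuous mean can be as unfavorable as an arbitrary distribution.

**Corollary 2** *Assume **(X)** and (3). For the moving window weights and the uniform nearest neighbor weights of Proposition 3, built on a norm with unit ball $\mathbb B$,*

$$\lim_{n\to\infty}\ \sup_S\ \frac{\mathbb P(Y>\widehat Q_n(X))}{\alpha_n}=2^p\Delta(\mathbb B).$$

*In any family satisfying **(F)**, a typical continuous parameter gives $\limsup\rho_n=2^p\Delta(\mathbb B)$.*

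**Comparison of weights** – For $p=1$, Gardes et al. (2020) compared three estimators and found them to behave similarly in their Burr, Beta and Gaussian models. Corollary 1 separates them. The Epanechnikov weights have $\overline D=4/3$. The combination of a moving window with uniform nearest neighbors has a discontinuous kernel, so $\overline D>1$. The triangular nearest neighbor weights have $\overline D=1$.

Weights with $\overline D=1$ exist in every dimension. One can use the product triangular kernel. One can also use Euclidean nearest neighbors with $g(v)\propto(1-v^{1/p})^a$ and $a\ge(p+1)/2$, because $(1-\|u\|_2)_+^a$ is then positive definite on $\mathbb R^p$ (Askey, 1973).

**Remark** – These are worst-case statements. The unfavorable parameters oscillate at the scale of the bandwidth, so there is no conflict with results proved under the oscillation condition. Extrapolation beyond the range (3) is not covered.

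## 5 Choice of the bandwidth and of the design

### 5.1 Data-driven bandwidths

The upper bounds hold for any selection rule that returns a single bandwidth in the range allowed by (3).

**Proposition 4** *Assume **(X)** and $\alpha_n\to0$. Use Nadaraya–Watson weights with a kernel $K$ and a bandwidth $\widehat h_n\in[h_n^-,h_n^+]$ that may depend on the whole sample but not on $x$. Assume that $h_n^+\to0$ and $n(h_n^-)^p\alpha_n\to\infty$. Then $\mathbb E[(R_n-C(K))_+]\to0$. Under **(T)**, $\mathbb E[(R_n-D(K))_+]\to0$.*

Gardes et al. (2020, Section 5.1) select the bandwidth at each point by matching a local exceedance frequency to $\alpha_n$. Proposition 4 does not cover such a pointwise rule. The next result bears on the principle behind it. In general, an exceedance frequency can be correct because errors of opposite signs cancel. For a positive definite kernel, this cannot happen at the resolution of the bandwidth.

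Let $r_n(x):=\mathbb E[S(\widehat Q_n(x)|x)]/\alpha_n$ on $\Omega$ and $r_n:=0$ elsewhere, and consider the local average $\overline r_n:=K_{h_n}*r_n$.

**Proposition 5** *Assume **(X)**, **(T)** and (3). For Nadaraya–Watson weights with a positive definite kernel $K$ and a deterministic bandwidth $h_n\to0$,*

$$\mathbb E\big[(\overline r_n(X)-1)^2\big]\le1-\rho_n+o(1).$$

### 5.2 Arbitrary designs

For moving windows, there is also a finite sample bound that does not need **(X)**. The packing density is then replaced by a strict kissing number. Let $\kappa$ be the largest number of points of $\mathbb B$ whose mutual distances exceed 1. It equals $2^p$ for the supremum norm, and 2, 5 and 12 for the Euclidean norm in dimensions 1, 2 and 3.

**Proposition 6** *Let the weights be uniform on $\{i;\ \|X_i-x\|\le h\}$. Let $N_h$ be the largest number of points in the support of $X$ whose mutual distances exceed $h$. For every distribution of $(X,Y)$, every $n$ and every level $\alpha\in(0,1)$,*

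$$\mathbb P(Y>\widehat Q_n(X))\le\kappa\alpha+\frac{N_h}{n+1}.$$

*The constant $\kappa$ cannot be replaced by a smaller one.*

## 6 Proofs

### 6.1 Proofs for Section 3

The first lemma is the argument of Motzkin and Straus (1965). It applies to positive multiples of kernels.

**Lemma 1** *Every configuration in $[0,L]^p$ satisfies*

$$\Big(\sum_im_i\Big)^2\le D_L(K)\sum_{i,j}m_im_jK(u_i-u_j).$$

**Proof** – Let $\pi$ minimize $\sum_{i,j}\pi_i\pi_jK(u_i-u_j)$ over probability vectors. The minimum $e$ is positive because $K(0)>0$. The first order conditions give $\sum_j\pi_jK(u_i-u_j)=e$ whenever $\pi_i>0$. The masses $\pi_i/e$ on the support of $\pi$ are thus admissible, and $1/e\le D_L(K)$. Compare $\pi$ with $m/\sum_im_i$ to conclude. ■

**Lemma 2** *Let $\sim$ be a reflexive and symmetric relation on $\{1,\dots,J\}$. Assume that $m_i\ge0$ and $\sum_{j\le i,\,j\sim i}m_j\le c_i$ for all $i$. Then there is a set $\mathcal I$ of pairwise unrelated indices such that $\sum_im_i\le\sum_{i\in\mathcal I}c_i$.*

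**Proof** – Put the largest remaining index $i$ in $\mathcal I$, and delete all remaining indices related to it. The deleted mass is at most $c_i$. Repeat until no index remains. ■

**Proof of Proposition 1** –

1. By (2), $K\ge K(0)/2$ near the origin. In a small cube, the constraint at the last point therefore bounds the total mass by $2/K(0)$. Both kinds of admissibility pass to sublists, so $C_L\le\lceil L/L_0\rceil^pC_{L_0}$ for all $L,L_0>0$. Hence $L^{-p}C_L$ converges to its infimum, which is finite. The same holds for $D_L$. Monotonicity and scaling follow from the definitions.

2. Clearly $D\le C$. A sequentially admissible configuration satisfies $\sum_{i,j}m_im_jK(u_i-u_j)\le2\sum_im_i$, so Lemma 1 gives $C\le2D$.

Now fix $s<1$. For small $\delta$, (2) gives $\sum_{z\in\delta\mathbb Z^p}K^{[s]}(z)\le\delta^{-p}$. List the points of $\delta\mathbb Z^p\cap[0,L]^p$ in lexicographic order, each with mass $2/(\delta^{-p}+K(0))$. Since $K$ is even, this configuration is sequentially admissible for $K^{[s]}$. Thus $s^{-p-1}C(K)\ge2/(1+\delta^pK(0))$. Letting $\delta\to0$ and $s\to1$ gives $C\ge2$, and hence $D\ge1$.

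3. Suppose that $\widehat K(\xi)<0$. We perturb the uniform distribution at frequency $\xi$, as in the clustering criterion of Likos et al. (2001). Let $\varphi(u):=1+\cos(\xi\cdot u)$ and $s<1$. Divide $[0,L]^p$ into small cubes, and give the center of each cube a mass equal to the integral of $\varphi$ over it. The total mass is $L^p(1+o(1))$. By (2),

$$\sum_{i,j}m_im_jK^{[s]}(u_i-u_j)\le\iint_{[0,L]^{2p}}K(u-v)\varphi(u)\varphi(v)\,du\,dv=L^p\big(1+\widehat K(\xi)/2+o(1)\big).$$

Applying Lemma 1 and letting $s\to1$ gives $D(K)\ge(1+\widehat K(\xi)/2)^{-1}>1$.

Suppose now that $\widehat K\ge0$. Since $K$ is bounded, $\widehat K$ is integrable, and $K$ equals a continuous function $K_0$ almost everywhere. Property (2) gives $K_0^{[s]}\le K\le K_0^{[1/s]}$ everywhere for all $s<1$, so $K=K_0$. By Fourier inversion, the form $\langle\mu,\lambda\rangle:=\iint K(u-v)\,d\mu(u)\,d\lambda(v)$ is positive semidefinite on finite signed measures.

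Let $K$ vanish outside $[-R,R]^p$. Let $\mu$ be an admissible configuration of mass $m$ in $[0,L]^p$, and let $\lambda$ be Lebesgue measure on $[-R,L+R]^p$. Then

$$m^2=\langle\mu,\lambda\rangle^2\le\langle\mu,\mu\rangle\langle\lambda,\lambda\rangle\le m(L+2R)^p.$$

Hence $D(K)=1$, and $C(K)=2$ by statement 2. ■

**Proof of Proposition 2** –

1. Let $P_L$ be the largest number of points of $[0,L]^p$ with mutual distances greater than 1. Giving such points the mass $\mathrm{vol}(\mathbb B)$ shows that $D_L\ge\mathrm{vol}(\mathbb B)P_L$. Lemma 2, with $i\sim j$ when $\|u_i-u_j\|\le1$, gives $C_L\le\mathrm{vol}(\mathbb B)P_L$. Finally, $L^{-p}P_L\,\mathrm{vol}(\mathbb B/2)\to\Delta(\mathbb B)$, since any packing can be made strictly separated by an arbitrarily small dilation of its centers.

2. We use a positive definite minorant, in the spirit of Cohn and Elkies (2003). By concavity, $K\ge k(0)^pT$, where $T(u):=\prod_j(1-|u_j|)_+$ is a positive definite kernel. Hence $D(K)\le k(0)^{-p}$. Conversely, masses $k(0)^{-p}$ on $(1+\eta)\mathbb Z^p$ are admissible for every $\eta>0$. ■

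### 6.2 Proof of Proposition 3

From now on we write $h=h_n$ and $\alpha=\alpha_n$.

For Nadaraya–Watson weights, $w_{n,i}(x)=K(u_{n,i}(x))f(x)/\widehat f_n(x)$, where $\widehat f_n$ is the kernel density estimator. Its variance is $O(1/(nh^p))$, uniformly in $x$. Its mean is at most $\max f$ and converges to $f$ locally uniformly on $\Omega$. Chebyshev's inequality gives **(W)**, because $K^{[s]}\le sK$ and $K/s\le K^{[1/s]}$.

For nearest neighbor weights, the first part of **(W)** follows from the continuity of $f$ and the monotonicity of $g$. Put $v_i:=f(x)\mathrm{vol}(\mathbb B)\|u_{n,i}(x)\|^p$. For fixed $v$, the number of indices with $v_i\le v$ is binomial with mean $k_nv(1+o(1))$, locally uniformly in $x$. Fix a small $\eta>0$ and apply Chebyshev's inequality on a finite grid of values of $v$. With probability $1-O(1/k_n)$, we get $|r_i/k_n-v_i|\le\eta$ whenever $v_i\le2$, and $r_i>k_n$ otherwise. On this event, for large $n$,

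$$(1-o(1))f(x)\,g(v_i+2\eta)\le w_{n,i}(x)\le(1+o(1))f(x)\,g((v_i-2\eta)_+).$$

If $\eta$ is small enough, then for all $v\ge0$,

$$g(v+2\eta)\ge\sqrt s\,g(v/s^p),\qquad g((v-2\eta)_+)\le g(s^pv)/\sqrt s.$$

These inequalities follow from continuity when $v$ is near 0, and from monotonicity elsewhere. This proves the second part.

For the third part, choose $\eta\in(0,1)$ with $g(\eta)>0$. Since $f$ is bounded, a ball whose radius is a small enough multiple of $h$ contains at most $\eta k_n$ observations with probability $1-O(1/k_n)$, uniformly in its center. Each of these observations has weight at least $g(\eta)/(k_ng(0))$.

Finally, **(W)** is preserved when $h$ is multiplied by a sequence with a positive finite limit and the kernels are rescaled accordingly. It is also preserved by convex combinations with a common $h$. ■

### 6.3 Proof of Theorem 1 and of the upper bound in Theorem 3

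We first replace the random estimator by deterministic thresholds. The following lemma remains valid if the weights depend on the responses.

**Lemma 3** *Let $B_1,\dots,B_J$ be disjoint Borel subsets of $\Omega$, let $s\in(0,1)$, and let $0\le a_{ij}\le b$ with $a_{ii}\ge1/b$. Assume that for each $i$ and each $z\in B_i$, with probability at least $1-\beta$,*

$$nh^pW_{n,l}(z)\ge a_{ij}\quad\text{for all }j\text{ and all }l\text{ such that }X_l\in B_j.\tag{4}$$

*Define*

$$M_j(y):=\frac{\mathbb P(X\in B_j,\ Y>y)}{\alpha h^p},\qquad q_i:=\inf\Big\{y;\ \sum_ja_{ij}M_j(y)\le1/s\Big\}\in[-\infty,\infty).$$

*Then $\sum_ja_{ij}M_j(q_i)\le1/s$ and $R_n(B_i)\le h^pM_i(q_i)+Z_i$, where $Z_i\ge0$ and*

$$\mathbb E Z_i\le\frac{\beta\,\mathbb P(X\in B_i)}{\alpha}+\frac{2b^2}{(1-s)^2n\alpha}.$$

**Proof** – The first inequality follows from right-continuity. Take

$$Z_i:=\alpha^{-1}\mathbb P(X\in B_i,\ \widehat Q_n(X)<Y\le q_i\,|\,\text{sample}).$$

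Fix $z\in B_i$ and $y\le q_i$, and let $N:=\sum_l\sum_ja_{ij}\mathbb I\{X_l\in B_j,\ Y_l\ge y\}$. This is a sum of independent variables with values in $[0,b]$. By the definition of $q_i$, $\mathbb EN\ge nh^p\alpha/s$. Moreover $\mathbb EN\ge nV(y)/b$, where $V(y):=\mathbb P(X\in B_i,\ Y\ge y)$.

If (4) holds and $\widehat Q_n(z)<y$, then

$$N\le nh^p\,\widehat S_n(\widehat Q_n(z)|z)\le nh^p\alpha\le s\,\mathbb EN.$$

Chernoff's bound states that $\mathbb P(N\le s\,\mathbb EN)\le\exp\{-(1-s)^2\mathbb EN/(2b)\}$. Hence

$$\mathbb P(\widehat Q_n(z)<y)\le\beta+e^{-\lambda V(y)},\qquad\lambda:=\frac{(1-s)^2n}{2b^2}.$$

For every $v\ge0$, one has $\mathbb P(X\in B_i,\ V(Y)\le v)\le v$. It follows that $\mathbb E[\mathbb I\{X\in B_i\}e^{-\lambda V(Y)}]\le1/\lambda$, which concludes the proof. ■

**A rough bound** – For $A\subset\Omega$, let $A^+$ be its closed $ch$-neighborhood. Consider the cubes of a grid of mesh $ch$ that meet $A$, and apply Lemma 3 to their intersections with $\Omega$. By the third part of **(W)**, we may take $s=1/2$, $a_{ii}=c/\max f$, and $a_{ij}=0$ for $i\ne j$. This gives

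$$R_n(A)\le c_1\mathrm{vol}(A^+)+Z,\qquad Z\ge0,\qquad \mathbb EZ\le c_1\mathrm{vol}(A^+)/\nu_n,\tag{5}$$

where $c_1$ does not depend on $n$, $A$ or $S$.

**Localization** – Fix $s\in(0,1)$. Call a closed cube $U\subset\Omega$ an *$s$-cube* if there are a kernel $K$ and a number $f_0>0$ with the following properties. First, for all $z\in U$,

$$s\le f(z)/f_0\le1/s,\qquad K^{[s]}\le K_z\le K^{[1/s]}.$$

Second, with probability $1-O(1/(nh^p))$ uniformly in $z\in U$,

$$K^{[s]}(u_{n,l}(z))\le nh^pf_0W_{n,l}(z)\le K^{[1/s]}(u_{n,l}(z))\quad\text{for all }l.\tag{6}$$

By Proposition 1, an $s$-cube satisfies

$$s^{p+2}\le\frac{f_0\,\mathrm{vol}(U)D(K)}{\overline D(U)}\le s^{-p-2},\tag{7}$$

and the same holds for $C$.

By **(W)** applied with $s^{1/3}$, every point of $\Omega$ has a neighborhood in which all closed cubes are $s$-cubes. Compactness then gives the following *covering property*. If $A\subset\Omega$ has a null boundary and $\varepsilon>0$, then $A$ contains finitely many disjoint $s$-cubes, as small as we wish, such that the closure of the rest of $A$ has volume at most $\varepsilon$.

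**Reduction to a configuration** – Let $U$ be an $s$-cube. By (2), we can choose $\delta\in(0,1]$ such that, for all $u$ and all $|v|\le2\delta$,

$$K^{[s^2]}(u)\le K^{[s]}(u+v),\qquad K^{[1/s]}(u+v)\le K^{[1/s^2]}(u).\tag{8}$$

Partition $U$ into congruent cubes $B_i$ with side between $\delta h/2$ and $\delta h$, and denote their centers by $hu_i$. By (6) and (8), Lemma 3 applies with $a_{ij}=K^{[s^2]}(u_i-u_j)/f_0$. Put $m_i:=sM_i(q_i)/f_0$. Then, uniformly in $i$ and $S$,

$$R_n(B_i)\le s^{-1}f_0h^pm_i+Z_i,\qquad\mathbb EZ_i=O(h^p/\nu_n).\tag{9}$$

Discard the indices with $m_i=0$. The remaining ones satisfy

$$\sum_jK^{[s^2]}(u_i-u_j)\,m_j\,t_{ij}\le1,\qquad t_{ij}:=\frac{M_j(q_i)}{M_j(q_j)}.\tag{10}$$

**Proof of the upper bound in Theorem 3** – List the indices in non-increasing order of $q_i$. Then $t_{ij}\ge1$ for $j\le i$, so (10) shows that the configuration is sequentially admissible for $K^{[s^2]}$. It lies in a cube of volume $\mathrm{vol}(U)/h^p$. Therefore

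$$h^p\sum_im_i\le s^{-2p-2}\mathrm{vol}(U)\,C(K)+o(1).$$

There are $O(h^{-p})$ cells, so (7) and (9) give

$$R_n(U)\le s^{-3p-5}\,\overline C(U)+o(1)+Z,\qquad Z\ge0,\qquad\mathbb EZ=O(1/\nu_n).\tag{11}$$

The term $o(1)$ is deterministic, and both remainder bounds are uniform in $S$. Sum (11) over a covering of $\Omega$ and use (5) on the uncovered part. We obtain $\limsup_n\sup_S\rho_n\le s^{-3p-5}\overline C+c_1\varepsilon$. Let $\varepsilon\to0$ and $s\to1$. ■

**Proof of Theorem 1** – For fixed $y<y^*$, the quantity $a_{ii}M_i(y)$ is at least a positive constant times $\inf_xS(y|x)/\alpha$, which tends to infinity. Hence $\min_iq_i\to y^*$. Also, $q_i<y^*$ whenever $m_i>0$.

Consider two remaining indices with $K^{[s^2]}(u_i-u_j)>0$, and suppose that $q_i\le q_j$. The set $B_i\cup B_j$ has diameter $O(h)$. Both $t_{ji}=M_i(q_j)/M_i(q_i)$ and $1/t_{ij}=M_j(q_j)/M_j(q_i)$ are weighted averages of $S(q_j|x)/S(q_i|x)$, over $B_i$ and over $B_j$ respectively. By **(T)**, they differ by at most $\varepsilon_n$, where $\varepsilon_n\to0$ does not depend on $i$ or $j$. Thus

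$$t_{ij}+t_{ji}\ge t_{ij}+1/t_{ij}-\varepsilon_n\ge2-\varepsilon_n.$$

Let $0\le m_i'\le m_i$. Replace $m_j$ by $m_j'$ in (10), multiply by $m_i'$, sum over $i$ and symmetrize. This gives

$$(1-\varepsilon_n/2)\sum_{i,j}m_i'm_j'K^{[s^2]}(u_i-u_j)\le\sum_im_i'.\tag{12}$$

Taking $m'=m$ and applying Lemma 1, we find that $h^p\sum_im_i\le s^{-2p-2}\mathrm{vol}(U)D(K)+o(1)$. So (11) holds with $\overline D$ in place of $\overline C$. Sum over a covering of $A$, use (5) on the rest, and let $\varepsilon\to0$ and $s\to1$. ■

### 6.4 Proof of Theorem 2 and of the lower bound in Theorem 3

**Lemma 4** *Let $U$ be an $s$-cube. Then $\mathbb P(\widehat Q_n(z)>y)=O(1/\nu_n)$, uniformly over all $S$, $z\in U$ and $y\in\mathbb R$ such that*

$$G(z,y):=\frac1{f_0h^p}\int K^{[1/s]}\Big(\frac{x-z}h\Big)S(y|x)f(x)\,dx\le s\alpha .$$

**Proof** – On the event (6), $\widehat S_n(y|z)$ is at most an average of $n$ independent non-negative variables that are $O(h^{-p})$ and have mean $G(z,y)$. The variance of this average is $O(\alpha/(nh^p))$. By Chebyshev's inequality, it exceeds $\alpha$ with probability $O(1/\nu_n)$. ■

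**A common construction** – Let $U$ be an $s$-cube whose kernel $K$ vanishes outside $[-R,R]^p$. For large $L$, there is an admissible configuration $(u_j,m_j)_{j\le J}$ in $[0,L]^p$ with total mass at least $s(L+R+1)^pD(K)$. Fix one and repeat it periodically with period $L+R+1$, so that different copies do not interact.

Multiply all positions by $h/s^2$, and keep the copies lying in $U$ at distance more than $(R+1)h/s^2$ from its boundary. We call the resulting points *sites*. Their masses satisfy

$$h^p\sum_{\text{sites}}m_j\ge s^{2p+1}\mathrm{vol}(U)D(K)-o(1).\tag{13}$$

Suppose that $z$ and $x$ are within distance $\delta h$ of the sites $i$ and $j$ of the same copy. Then (8) gives

$$K^{[1/s]}\big((x-z)/h\big)\le s^{-2}K(u_i-u_j).\tag{14}$$

For sites in different copies, the left-hand side is zero. For such a point $z$, it is also zero whenever $x\notin U$. The same construction applies to sequentially admissible configurations, with $C$ in place of $D$.

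**Proof of the lower bound in Theorem 3** – Use the sequential construction in each cube $U$ of a covering of $\Omega$. Attach to each site $j$ a cube of volume $s^4m_j\alpha h^p$ within distance $\delta h$ of it. Since $\alpha\to0$, these cubes can be chosen disjoint for large $n$. Let $Y$ be uniform on $(J+1-j,\,J+2-j)$ when $X$ is in a cube of index $j$, and uniform on $(0,1)$ elsewhere.

Let $z$ belong to a cube of index $i$, and let $y:=J+1-i$. On $U$, the function $S(y|\cdot)$ is the indicator of the cubes of index $j\le i$. By (14),

$$G(z,y)\le s^{-3}\sum_{j\le i}K(u_i-u_j)\,s^4m_j\alpha\le s\alpha.$$

Given $X=z$, we have $Y>y$ almost surely, and $\widehat Q_n(z)\le y$ with probability $1-o(1)$ by Lemma 4. Using (13) and (7),

$$\rho_n(U)\ge(1-o(1))\,s^5f_0h^p\sum_{\text{sites}}m_j\ge s^{3p+8}\,\overline C(U)-o(1).$$

Sum over the covering, then let $\varepsilon\to0$ and $s\to1$. ■

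**Proof of Theorem 2** – For fixed $n$, the law of the $n+1$ pairs is continuous in $\theta\in\mathcal C(\overline\Omega,I)$ for the total variation distance. Hence $\theta\mapsto\rho_n(\theta)$ is continuous, and the sets

$$\bigcup_{n\ge N}\{\theta;\ \rho_n(\theta)>\overline D-1/N\},\qquad\bigcup_{n\ge N}\{\theta;\ \rho_n(\theta)<1/N\}$$

are open. It suffices to show that they are dense for every $N$. Fix $\theta_0\in\mathcal C(\overline\Omega,I)$, and let $\eta>0$ be smaller than the distance from the range of $\theta_0$ to the complement of $I$.

*Large values.* Take a covering of $\Omega$ by $s$-cubes on which $\theta_0$ oscillates by at most $\eta/2$. In each cube $U$, put $\theta_U:=\max_U\theta_0+\eta/2$ and use the admissible construction. Attach to each site $j$ two concentric cubes, of volumes $vm_jh^p$ and $vm_jh^p/s$. The constant $v>0$ is chosen so small that the outer cubes can be taken disjoint and within distance $\delta h$ of their sites.

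Let $\psi_n$ be a continuous function with values in $[0,1]$, equal to 1 on the inner cubes and to 0 outside the outer cubes. Set $\theta_n:=(1-\psi_n)\theta_0+\psi_n\theta_U$ on each $U$, and $\theta_n:=\theta_0$ elsewhere. Then $\theta_n$ is continuous and within $\eta$ of $\theta_0$.

In a given $U$, define $y_n$ by $vS_{\theta_U}(y_n)=s^6\alpha$, so that $y_n\to y^*$. By **(F)**, for large $n$ we have $S(y_n|x)\le s^6\alpha/v$ on $U$, with equality on the inner cubes. On the part of $U$ outside the outer cubes, $S(y_n|x)=o(\alpha)$ uniformly. For $z$ in an inner cube of index $i$, (14) therefore gives

$$G(z,y_n)\le s^{-4}\sum_jK(u_i-u_j)\,m_j\,s^6\alpha+o(\alpha)\le s^2\alpha+o(\alpha).$$

By Lemma 4, (13) and (7), the model with parameter $\theta_n$ satisfies

$$\rho_n(U)\ge(1-o(1))\,s^7f_0h^p\sum_{\text{sites}}m_j\ge s^{3p+10}\,\overline D(U)-o(1).$$

If $s$ is close to 1 and $\varepsilon$ is small, then $\rho_n(\theta_n)>\overline D-1/N$ for all large $n$. This proves the density of the first set.

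*Small values.* Let $\theta_n(x):=\theta_0(x)+\eta\,\mathrm{dist}(x_1/(Lh),\mathbb Z)$, where $x_1$ is the first coordinate and $L$ is large. Take a covering with $s=1/2$, and use the cells $B_i$ of Section 6.3. Choose $\delta$ so small that $K^{[s^2]}$ is bounded away from zero on $\{|u|\le2\delta\}$.

Consider a cell $B_i$ at distance more than $3h$ from the boundary of its cube and from the hyperplanes $\{x_1\in(Lh/2)\mathbb Z\}$. Let $B_j$ be the cell two steps away along the first axis, in the direction in which the perturbation increases. By uniform continuity of $\theta_0$, for large $n$,

$$\inf_{B_j}\theta_n\ge\sup_{B_i}\theta_n+\zeta,\qquad\zeta:=\eta\delta/(4L).$$

The functions $\theta_n$ take their values in a fixed compact subinterval of $I$. For $\theta$ and $\theta+\zeta$ in this subinterval, $S_\theta(y)/S_{\theta+\zeta}(y)\to0$ uniformly as $y\uparrow y^*$. This follows from monotonicity in $\theta$, by using a finite grid of mesh $\zeta/2$.

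Moreover, $\min_iq_i\to y^*$, as in the proof of Theorem 1. Since $a_{ij}M_j(q_i)\le2$, we conclude that $M_i(q_i)\to0$ uniformly over the cells considered. By (9), these cells contribute $o(1)$ to $\rho_n(\theta_n)$.

By (5), the rest of $\Omega$ contributes at most $c_2(\varepsilon+1/L)+o(1)$, where $c_2$ does not depend on $\varepsilon$ or $L$. This proves the density of the second set. The last statement of the theorem follows from Theorem 1. ■

**Proof of Corollaries 1 and 2** – In Corollary 1, statement 3 implies statement 1 by Theorem 1 and Proposition 1. Statement 1 implies statement 2, because these Pareto models satisfy **(T)**. If statement 2 holds, Theorem 2 gives $\overline D\le1$. Since $x\mapsto D(K_x)$ is continuous and at least 1, it is identically 1, which is statement 3. Corollary 2 follows from Theorems 2 and 3 and Propositions 2 and 3. ■

### 6.5 Proofs for Section 5

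**Proof of Proposition 4** – Section 6.3 uses only the lower bound in (6) and the third part of **(W)**, and it allows the weights to depend on the responses. Fix $s<1$. Let $\lambda:=s^{-1/(3p)}$, and consider the values $h_j:=\lambda^jh_n^-$, $j\ge0$, that do not exceed $h_n^+$. For any bandwidth in $[h_j,\lambda h_j]$,

$$W_{n,i}(z)\ge K\Big(\frac{X_i-z}{h_j}\Big)\Big/\sum_{l=1}^nK\Big(\frac{X_l-z}{\lambda h_j}\Big),$$

with the convention $0/0=0$.

Take cubes on which $s^{1/3}\le f/f_0\le s^{-1/3}$. By Chebyshev's inequality, the two required lower bounds hold with $h=h_j$, outside an event of probability $O(1/(nh_j^p))$, uniformly in $j$. We may therefore apply (5) and (11) to the estimator whose bandwidth is the projection of $\widehat h_n$ on $[h_j,\lambda h_j]$.

The deterministic remainders tend to 0 uniformly in $j$, because $h_j\le h_n^+\to0$. The sum over $j$ of the random remainders has expectation

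$$O\Big(\sum_j\frac1{nh_j^p\alpha}\Big)=O\Big(\frac1{n(h_n^-)^p\alpha}\Big)=o(1).$$

One of the projections equals $\widehat h_n$, which proves the first claim. Under **(T)**, the same argument applies to the version of (11) with $\overline D$. ■

**Proof of Proposition 5** – By (5), the integral of $r_n$ over any cube of side $h$ is $O(h^p)$. In particular, $\overline r_n$ is uniformly bounded.

Let $U$ be an $s$-cube with $s\ge1/2$, whose kernel can be taken to be $K$. Put $\varphi:=r_n\mathbb I_U$ and $G_i:=h^{-p}\int_{B_i}r_n$. By (9), $s^2G_i\le m_i+o(1)$ uniformly in $i$. We may thus apply (12) with $m_i':=\min(m_i,s^2G_i)=s^2G_i-o(1)$.

Write $\langle\varphi,\psi\rangle:=\iint K_h(x-z)\varphi(x)\psi(z)\,dx\,dz$. By (8),

$$\langle\varphi,\varphi\rangle\le h^p\sum_{i,j}K^{[1/s^2]}(u_i-u_j)\,G_iG_j.$$

Since $K$ is continuous, $K^{[1/s^2]}-K^{[s^2]}\to0$ uniformly as $s\to1$. The sum of the $G_j$ over the points $u_j$ in any unit cube is bounded, independently of $s$. Together with (12), these facts give

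$$\langle\varphi,\varphi\rangle\le\int\varphi+\omega(s)\,\mathrm{vol}(U)+o(1),$$

where $\omega(s)$ does not depend on $U$ and tends to 0 as $s\to1$.

Applying (5) near the boundary of $U$ gives $\langle\varphi,\mathbb I_U\rangle=\int\varphi-o(1)$. Also, $\langle\mathbb I_U,\mathbb I_U\rangle\le\mathrm{vol}(U)$. Since $0\le\widehat K\le1$, Plancherel's theorem yields

$$\|K_h*(\varphi-\mathbb I_U)\|_2^2\le\langle\varphi-\mathbb I_U,\varphi-\mathbb I_U\rangle\le\int_U(1-r_n)+\omega(s)\,\mathrm{vol}(U)+o(1).$$

On $U$, the function $K_h*(\varphi-\mathbb I_U)$ equals $\overline r_n-1$, except within distance $O(h)$ of the boundary. Multiply the last display by $f_0$, and replace $f_0$ by $f$ inside the integrals, at a cost $O(1-s)\mathrm{vol}(U)$. Then sum over a covering of $\Omega$. The uncovered part contributes $O(\varepsilon)+o(1)$ to each side. Let $\varepsilon\to0$ and $s\to1$. ■

**Proof of Proposition 6** – We may set $\widehat Q_n=-\infty$ on empty windows, since this is the least favorable convention. Consider $n+1$ independent pairs. Let $\mathcal E$ be the set of indices $i$ for which $Y_i$ exceeds the estimator at $X_i$ computed from the other pairs. By exchangeability, the probability to be bounded is $\mathbb E(\#\mathcal E)/(n+1)$.

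Write $i\sim j$ when $\|X_i-X_j\|\le h$, and let $d_i:=\#\{j\ne i;\ j\sim i\}$. If $i\in\mathcal E$, at most $\alpha d_i+1$ indices $j\sim i$ satisfy $Y_j\ge Y_i$. List $\mathcal E$ in non-increasing order of the responses and apply Lemma 2 with unit masses. We obtain a set $\mathcal I$ of pairwise unrelated indices such that

$$\#\mathcal E\le\sum_{i\in\mathcal I}(\alpha d_i+1).$$

Each index is related to at most $\kappa$ elements of $\mathcal I$, so $\sum_{i\in\mathcal I}d_i\le\kappa(n+1)$. Since $\#\mathcal I\le N_h$ almost surely, the inequality follows.

For sharpness, take $v_1,\dots,v_\kappa\in\mathbb B$ with mutual distances greater than 1. Fix $s<1$, and let $\alpha$ satisfy $\kappa\alpha<1-s$. Let $(X,Y)$ equal $(hv_j,1)$ with probability $s\alpha$ for each $j$, and $(0,0)$ otherwise. Almost surely,

$$\widehat S_n(0|hv_j)\to\frac{s\alpha}{1-(\kappa-1)s\alpha}<\alpha .$$

Hence $\liminf_n\mathbb P(Y>\widehat Q_n(X))\ge s\kappa\alpha$, while $N_h/(n+1)\to0$. ■
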